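\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\tr}{tr}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\begin{document}

\title{Data-based stabilization of unknown bilinear systems\\
with near-optimal guaranteed basin of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known data-based designs for discrete-time bilinear systems certify a basin of attraction through sufficient conditions that can be arbitrarily conservative. We give two designs that are lossless up to a prescribed accuracy, for any number of inputs. The data satisfy a rank condition, and either the noise has bounded energy, or there is no noise and the bilinear term has a known norm bound. The first design computes a linear gain and a contractive ellipsoid that are globally near-optimal among those within given norm bounds. The second is a controller with memory that solves linear matrix inequalities (LMIs) online. Provided that an offline test succeeds, its basin contains every state of a given ball from which some causal controller meets a given cost bound with a small robustness margin. The test succeeds whenever these states cover a chosen ellipsoid. Once the number of inputs, the accuracy and the bounds are fixed, the number of LMIs in both designs is independent of the state dimension, and their size is linear in it. This number grows extremely fast with the fixed parameters, so the results are of a theoretical nature.
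\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A finite experiment usually leaves a whole set of models that could have produced the data, and a direct data-driven controller has to work for all of them. For a nonlinear plant one also needs to know from which initial states it works. Bilinear systems are a basic case of this question. They arise from Carleman and Koopman liftings of input-affine systems, where the state is large and the inputs are few.

Bisoffi, De Persis and Tesi \cite[Prop.~1]{BDT20} treated a single-input bilinear system with noise-free data and a norm bound on the bilinear term. Building on the model-based design of \cite{Khl18}, they obtained a linear gain and an ellipsoid inside the basin of attraction from a linear matrix inequality (LMI) with one scalar parameter. Later work added rational feedback and several inputs \cite{SBA23}, noisy data and setpoints \cite{BSD24}, finite-sample guarantees \cite{CSAI24}, and sum-of-squares designs \cite{SBA24,XBSA25,XXBPA26}; see \cite{Sur26} for an overview. These conditions are sufficient. They do not say how far the certified set is from the best one that the data allow.

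The converse results that we know of either concern other problems or scale differently. For linear systems, quadratic stabilization from noisy data has exact LMI characterizations \cite{BDT22,vW23}. For homogeneous single-input bilinear systems in continuous time, global quadratic control Lyapunov functions are characterized in \cite{HHHL26}. Moment hierarchies converge to the finite-time region of attraction of a known polynomial system \cite{HK14}, but the size of their LMIs is a power of the state dimension $n$ whose exponent grows with the level. A fixed number $k$ of quadratic constraints can be handled in time polynomial in $n$ \cite{Bar93,GP05}. There the exponent grows with $k$, and the result serves to check a given certificate, whereas a design has to search over about $n^2$ unknowns.

We prove the following for $m\ge1$ inputs, under the rank and noise conditions of Assumption~\ref{ass:data}.
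\begin{enumerate}[(1)]
\item The design problem of \cite{BDT20} can be solved to global near-optimality. If some linear gain and ellipsoid within prescribed norm bounds have contraction factor $\bar\rho$ for all systems consistent with the data, we find a pair that meets the same size requirement with factor $\bar\rho+\epsilon$ (Proposition~\ref{prop:linear}).
\item The restriction to linear gains and quadratic Lyapunov functions can be dropped. Consider the states from which \emph{some} causal controller, possibly discontinuous or adaptive, meets a quadratic cost bound with robustness margin $\epsilon$. If they cover a chosen ellipsoid, we construct one controller whose guaranteed basin contains all of them within a prescribed ball, at a cost bound larger by $\epsilon$ (Proposition~\ref{prop:causal}). If all consistent linearizations are stabilizable, suitable parameters make this basin cover any compact set that any controller could guarantee (Proposition~\ref{prop:maximal}).
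\end{enumerate}
In both designs the LMIs have size linear in $n$. Their number, counted per time step for the second controller, depends only on $m$, on $\epsilon$ and on the prescribed bounds. Our estimate of this number is a tower of exponentials of fixed height in these parameters. The designs therefore show that, at fixed bounds, a large state dimension does not force conservatism. They are not numerical substitutes for the single LMI of \cite{BDT20}.

Both results follow from Lemma~\ref{lem:minmax}, an approximately lossless S-procedure for several quadratic forms that depend on a design variable. We have not seen this lemma elsewhere, but its ingredients are known. Splitting a semidefinite relaxation along eigenvectors appears in \cite{SBL10}. Our bound on the number of splits is an energy increment argument in the spirit of \cite{FK99,BRS11}, and Gaussian rounding is standard \cite{LMSYZ10}. The second design uses a game against an unknown constant model, as in minimax adaptive control \cite{Ran21}. It unfolds the game on a tree as in \cite{SM98}, except that our tree branches on inputs instead of disturbances.

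\textbf{Structure.} Section~\ref{sec:problem} describes the data and states two problems. Section~\ref{sec:solution} solves them. Section~\ref{sec:examples} gives two examples in which the improvement over earlier conditions is unbounded.

\textbf{Notation.} We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $\|\cdot\|$ for the spectral norm, $\dagger$ for the pseudoinverse and $(x,u)$ for a stacked vector. An \emph{LMI problem} asks for a solution of finitely many LMIs, or for the answer that there is none. Its \emph{size} is the sum of their orders. We count LMI problems, and do not study the bit complexity of solving them.

\section{System description and problem formulation}
\label{sec:problem}

The plant is
\begin{equation}
\label{sys}
x^+=Ax+Bu+D(u\otimes x)+w=\Theta z(x,u)+w,\qquad z(x,u):=(x,u,u\otimes x),
\end{equation}
with measured state $x\in\real^n$, input $u\in\real^m$, perturbation $w$ and unknown constant $\Theta=[A\ B\ D]$. An experiment provides $T$ triples $(x,u,x^+)$, from one trajectory or several. The matrices $X_0$, $U_0$, $V_0$, $X_1$, $W_0$ have as columns the corresponding values of $x$, $u$, $u\otimes x$, $x^+$, $w$. Thus
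\[
X_1=\Theta Z_0+W_0,\qquad Z_0:=\smat{S_0\\V_0},\qquad S_0:=\smat{X_0\\U_0},
\]
where $W_0$ is not measured.

\begin{assumption}
\label{ass:data}
One of the following is known to hold.
\begin{enumerate}[(a)]
\item $W_0W_0^\top\preceq\bar W$ for a given $\bar W\succeq0$, and $Z_0$ has full row rank.
\item $W_0=0$, $\|D\|\le\delta$ for a given $\delta$, and $S_0$ has full row rank.
\end{enumerate}
\end{assumption}

Let $\Sigma$ be the set of all $\Theta$ consistent with the data and with the case of Assumption~\ref{ass:data} in force. We describe it through a classical factorization.

\begin{fact}[\cite{Dou66}]
\label{fact:douglas}
$\mathsf M\mathsf M^\top\preceq\mathsf N\mathsf N^\top$ if and only if $\mathsf M=\mathsf N\Delta$ for some $\Delta$ with $\|\Delta\|\le1$.
\end{fact}

\begin{lemma}
\label{lem:sigma}
Under Assumption~\ref{ass:data}, the data determine matrices $\hat\Theta$, $E$, $F$ such that
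\begin{equation}
\label{sigma}
\Sigma=\{\hat\Theta+E\Delta F\colon\|\Delta\|\le1\},
\end{equation}
where $E\in\real^{n\times n}$ and $F$ has at most $n+m+nm$ rows.
\end{lemma}
\begin{proof}
Case (a) is known \cite{BDT22,vW23}. Put $\hat\Theta=X_1Z_0^\dagger$ and $R_0=X_1-\hat\Theta Z_0$. Since $R_0Z_0^\top=0$, consistency reads
\[
(\Theta-\hat\Theta)Z_0Z_0^\top(\Theta-\hat\Theta)^\top\preceq\bar W-R_0R_0^\top.
\]
Fact~\ref{fact:douglas} gives \eqref{sigma} with $E=(\bar W-R_0R_0^\top)^{1/2}$ and $F=(Z_0Z_0^\top)^{-1/2}$.

In case (b), put $N_0=I-S_0^\dagger S_0$ and $G=[-V_0S_0^\dagger\ \ I]$. The equation $X_1=\Theta Z_0$ is equivalent to
\[
\Theta=[X_1S_0^\dagger\ \ 0]+DG,\qquad DV_0N_0=X_1N_0.
\]
The second equation is solvable, so it is equivalent to $D=D_0+D\Pi$, where $D_0=X_1N_0(V_0N_0)^\dagger$ and $\Pi=I-V_0N_0(V_0N_0)^\dagger$. As $D_0\Pi=0$, we have $DD^\top=D_0D_0^\top+D\Pi D^\top$. By Fact~\ref{fact:douglas}, $\|D\|\le\delta$ holds exactly when $D\Pi=E\Delta\Pi$ with $\|\Delta\|\le1$ and $E=(\delta^2I-D_0D_0^\top)^{1/2}$. Take $\hat\Theta=[X_1S_0^\dagger\ \ 0]+D_0G$ and $F=\Pi G$.
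\end{proof}

From now on, $L\ge2$ is a number such that
\begin{equation}
\label{L}
\|\hat\Theta\|\le L,\qquad\|E\|\le L,\qquad\|F\|\le L.
\end{equation}
The first problem concerns $u=Kx$, with $w=0$ in closed loop. For $P\succ0$, let $V(x)=x^\top P^{-1}x$, $\mathcal E_P=\{x\colon V(x)\le1\}$ and
\[
\rho(P,K):=\max\big\{V(\Theta z(x,Kx))^{1/2}\colon x\in\mathcal E_P,\ \Theta\in\Sigma\big\}.
\]
This number describes the decrease of $V$ without loss.

\begin{lemma}
\label{lem:ray}
We have $V(\Theta z(x,Kx))\le\rho(P,K)^2V(x)$ for all $x\in\mathcal E_P$ and $\Theta\in\Sigma$. In particular, $V$ decreases strictly on $\mathcal E_P\setminus\{0\}$ for all $\Theta\in\Sigma$ if and only if $\rho(P,K)<1$.
\end{lemma}
\begin{proof}
The map $f(x)=\Theta z(x,Kx)$ is the sum of a linear map and a homogeneous quadratic one. Hence, for $V(e)=1$ and $t\in[0,1]$,
\[
f(te)=t\Big(\frac{1+t}{2}f(e)-\frac{1-t}{2}f(-e)\Big).
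\]
The triangle inequality for the norm $V^{1/2}$ proves the first claim. The second follows because the maximum defining $\rho$ is attained.
\end{proof}

\begin{problem}
\label{prob:linear}
Among the pairs $(P,K)$ with
\begin{equation}
\label{class}
L^{-1}I\preceq P\preceq LI,\qquad KPK^\top\preceq LI,
\end{equation}
find one with a prescribed contraction factor $\rho(P,K)<1$ and with $\mathcal E_P$ as large as possible.
\end{problem}

The second problem concerns all controllers. A \emph{causal controller} is an arbitrary sequence of maps $u(t)=\pi_t(x(0),\dots,x(t))$. It may depend on $\Sigma$ but not on $\Theta$. A perturbation has \emph{level} $\eta\ge0$ if $|w(t)|\le\eta|(x(t),u(t))|$ for all $t$. For $\gamma\ge1$, let $\mathcal X(\gamma,\eta)$ be the set of initial states for which some causal controller achieves
\begin{equation}
\label{cost}
\sum_{t=0}^\infty|(x(t),u(t))|^2\le\gamma|x(0)|^2
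\end{equation}
for every $\Theta\in\Sigma$ and every perturbation of level $\eta$. No controller designed from the data can guarantee \eqref{cost} outside this set.

\begin{problem}
\label{prob:causal}
Find an exponentially stabilizing controller whose guaranteed basin of attraction is close to $\mathcal X(\gamma,\eta)$ within the ball $|x|^2\le L$.
\end{problem}

\begin{remark}
\label{rem:source}
Assumption~\ref{ass:data}(b) with $m=1$ is the setting of \cite{BDT20}, except that only $X_0$ needs full row rank there. The case left out here is $U_0=K_0X_0$ for some $K_0$, in which the design of \cite{BDT20} can only return $K=K_0$.
\end{remark}

\section{Data-based solution with near-optimal basin of attraction}
\label{sec:solution}

With few inputs, the failure of a design can be expressed through a few quadratic functions of a long vector. We first show how to optimize against such failures, and then apply this to the two problems. We use the following form of the S-lemma.

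\begin{fact}[{\cite[\S2.6.3]{BEFB94}}]
\label{fact:S}
For symmetric $\mathsf M$, we have $(1,\zeta)^\top\mathsf M(1,\zeta)\ge0$ for all $|\zeta|\le1$ if and only if $\mathsf M\succeq\lambda\smat{1&0\\0&-I}$ for some $\lambda\ge0$.
\end{fact}

\subsection{An approximately lossless S-procedure}

A \emph{moment pair} on $\real^p$ is a pair $(\xi,X)$ with $X\succeq\xi\xi^\top$ and $\tr X\le1$. These conditions are LMIs. The matrix $\Gamma=X-\xi\xi^\top$ is the \emph{covariance} of the pair, and $v^\top\Gamma v$ is its \emph{variance along} $v$. For a polynomial $f$ of degree at most two, $\Ex f(\zeta)$ denotes its expectation when $\zeta$ has mean $\xi$ and second moment $X$. It is affine in $(\xi,X)$.

\begin{lemma}
\label{lem:branch}
For each $\alpha\in(0,1]$ there are $\beta>0$ and an integer $\nu_0$, depending only on $\alpha$, with the following property. Let $\mathcal C$ be a convex set of moment pairs. By solving at most $\nu_0$ feasibility problems, each over the intersection of $\mathcal C$ with at most $\nu_0$ half-spaces, one finds either
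\begin{enumerate}[(a)]
\item a pair in $\mathcal C$ with covariance $\Gamma\preceq\alpha I$, or
\item a subspace $\mathcal S$ of dimension at most $\nu_0$ such that every pair in $\mathcal C$ has variance greater than $\beta$ along some unit vector of $\mathcal S$.
\end{enumerate}
In particular, the outcome is (a) if $\mathcal C$ contains a pair $(\xi,\xi\xi^\top)$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil21/\alpha\rceil$, $\beta=\ell^{-4}/2$ and $\nu_0=2\ell(2\ell^2+1)^{\ell^3}$. We build a tree. A node carries orthonormal vectors $v_1,v_2,\dots$ and numbers $g_1,g_2,\dots$ in the grid $\ell^{-2}\mathbb Z\cap[-1,1]$. The root carries none. At each node we look for a pair in $\mathcal C$ with
\begin{equation}
\label{node}
\Ex(v_i^\top\zeta-g_i)^2\le\ell^{-4}\quad\text{for all }i.
\end{equation}
If there is none, or if the depth is $\ell^2$, the node has no children. Otherwise let $(\xi,X)$ be the pair found, and let $\Pi$ be the orthogonal projector onto the span of the $v_i$. Append orthonormal eigenvectors for the $\ell$ largest eigenvalues of $(I-\Pi)X(I-\Pi)$ on $\ker\Pi$, or a full eigenbasis if $\dim\ker\Pi<\ell$. Create one child for each assignment of grid numbers to the new vectors. The tree has at most $\nu_0/\ell$ nodes, and each node carries at most $\ell^3$ vectors.

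Suppose that no node of depth $\ell^2$ is feasible, and let $\mathcal S$ be the span of all vectors in the tree. A pair in $\mathcal C$ with variance at most $\beta$ along every unit vector of $\mathcal S$ satisfies \eqref{node} when $g_i$ is the grid number nearest to $v_i^\top\xi$. Following these choices from the root would lead to a feasible node of depth $\ell^2$. So no such pair exists, which is (b).

Suppose instead that a node of depth $\ell^2$ is feasible. Along the path to it, let $(\xi_j,X_j)$, $\Ex_j$, $\Pi_j$ and $c_j=\sum_ig_iv_i$ refer to the node of depth $j$. Summing \eqref{node} gives $\Ex_j|\Pi_j\zeta-c_j|^2\le1/\ell$, and hence $|c_j|\le2$. The increments of the sequence $c_j$ are mutually orthogonal. Therefore one of the $\ell$ windows $\{j_0,\dots,j_0+\ell-1\}$, with $j_0=0,\ell,\dots,\ell^2-\ell$, satisfies $|c_j-c_{j_0}|^2\le4/\ell$ throughout.

Since $\tr X_j\le1$, the choice of the new vectors gives
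\[
R_j:=(I-\Pi_j)X_j(I-\Pi_j)\preceq\Pi_{j+1}-\Pi_j+\ell^{-1}I.
\]
The average of $R_j$ over the window is thus at most $(2/\ell)I$. Write $\zeta-c_{j_0}=(\Pi_j\zeta-c_j)+(c_j-c_{j_0})+(I-\Pi_j)\zeta$. For a unit vector $e$ and $j$ in the window, we get
\[
\Ex_j\big(e^\top(\zeta-c_{j_0})\big)^2\le3\big(1/\ell+4/\ell+e^\top R_je\big).
\]
The average of the pairs over the window lies in $\mathcal C$. Its variance along $e$ is at most its second moment about $e^\top c_{j_0}$, which is at most $21/\ell\le\alpha$. This is (a).
\end{proof}

A pair with small covariance need not be close to a point mass, since its covariance can have trace one. Still, a few quadratic functions cannot tell it from one. Below, $q=(q_1,\dots,q_k)$ with $q_i(\zeta)=(1,\zeta)^\top M_i(1,\zeta)$ and $M_i$ symmetric.

\begin{lemma}
\label{lem:round}
Let $\|M_i\|\le1$ for all $i$, $\varepsilon\in(0,1]$ and $\alpha=\varepsilon^2/(90(k+1))$. If a moment pair has covariance $\Gamma\preceq\alpha I$, there is $\zeta_0$ with $|\zeta_0|\le1$ and $|q(\zeta_0)-\Ex q|_\infty\le\varepsilon$.
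\end{lemma}
\begin{proof}
Let $g$ be Gaussian with mean $\xi$ and covariance $\Gamma$. With $\tilde\xi=(1,\xi)$ and $\tilde\Gamma=\smat{0&0\\0&\Gamma}$, the variance of $q_i(g)$ is
\[
4\tilde\xi^\top M_i\tilde\Gamma M_i\tilde\xi+2\tr(M_i\tilde\Gamma M_i\tilde\Gamma)\le8\alpha+2\alpha.
\]
The same bound holds for $|g|^2$. These $k+1$ variances sum to at most $\varepsilon^2/9$. Hence some realization has $|q(g)-\Ex q|_\infty\le\varepsilon/3$ and $|g|^2\le1+\varepsilon/3$. Its projection $\zeta_0$ onto the unit ball satisfies $|g-\zeta_0|\le\varepsilon/6$, so $|q(g)-q(\zeta_0)|_\infty\le(\sqrt3+\sqrt2)\varepsilon/6\le2\varepsilon/3$.
\end{proof}

We now let the forms depend on a design variable. Lemma~\ref{lem:branch} is used twice: first to show that a certificate of low rank exists, and then to search for it.

\begin{lemma}
\label{lem:minmax}
Let $\Omega$ be a set defined by LMIs, possibly with auxiliary variables. Let $q_i(\zeta,\omega)=(1,\zeta)^\top M_i(\omega)(1,\zeta)$ for $\zeta\in\real^p$ and $i=1,\dots,k$, where $M_i$ is affine in $\omega$ and $\|M_i(\omega)\|\le c$ on $\Omega$, with $c\ge1$. Let $\phi$ be a real function on $[-2c^3,2c^3]^k$ with Lipschitz constant $c'$ for $|\cdot|_\infty$, and put
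\[
\Phi(\omega):=\max_{|\zeta|\le r}\phi(q(\zeta,\omega)),\qquad 0<r\le c.
\]
For each $\epsilon\in(0,1]$ there is a procedure that either fails or returns $\omega\in\Omega$ with $\Phi(\omega)\le\epsilon$. It does not fail if $\Phi(\omega^*)\le0$ for some $\omega^*\in\Omega$. It solves at most $\nu$ LMI problems, each consisting of the LMIs of $\Omega$ and further LMIs of size at most $\nu p$, where $\nu$ depends only on $k$, $c$, $c'$, $\epsilon$.
\end{lemma}
\begin{proof}
After rescaling $\zeta$, $q$, $\phi$ and $\epsilon$, we may assume $r=c=c'=1$. Let $\varepsilon=\epsilon/8$. Take $\alpha$ from Lemma~\ref{lem:round} and the corresponding $\beta$, $\nu_0$ from Lemma~\ref{lem:branch}. Fix the following objects:
\begin{itemize}
\item a finite $\varepsilon$-net $\mathcal N_0$ of $[-2,2]^k$ for $|\cdot|_\infty$, and its subset $\mathcal N=\{a\in\mathcal N_0\colon\phi(a)\ge7\varepsilon\}$;
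\item the numbers $d=\nu_0\cdot\#\mathcal N_0$ and $\Lambda=5/\beta$;
\item a finite $\sqrt{\varepsilon/\Lambda}$-net $\mathcal G$ of the Euclidean unit ball of $\real^d$;
\item a finite $\varepsilon/4$-net $\mathcal T$, for $|\cdot|_1$, of the unit $\ell_1$ ball of $\real^k$.
\end{itemize}
Each net lies in the set that it covers, and the cardinalities are bounded in terms of $k$ and $\varepsilon$.

\emph{The procedure.} Consider moment pairs $(\xi,X)$ on $\real^{dp}$. Split $\xi$ into $d$ blocks $\xi_j\in\real^p$, and let $X_{jj}$ be the matching diagonal blocks of $X$. Let $H\in\real^{d\times p}$ have rows $\sqrt d\,\xi_j^\top$, and let $\Psi=d\sum_jX_{jj}$. For each map $\tau\colon\mathcal N\times\mathcal G\to\mathcal T$, let $\mathcal C_\tau$ be the set of pairs such that $\|H\|\le1$ and, for some $\omega\in\Omega$,
\begin{equation}
\label{cert}
\tau(a,g)^\top\big(q(\zeta,\omega)-a\big)+\Lambda\big(\zeta^\top\Psi\zeta-2g^\top H\zeta+|g|^2\big)\ge4\varepsilon
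\end{equation}
for all $|\zeta|\le1$ and $(a,g)\in\mathcal N\times\mathcal G$. By Fact~\ref{fact:S}, for each $(a,g)$ this is an LMI of order $p+1$ in $\xi$, $X$, $\omega$ and one multiplier. So $\mathcal C_\tau$ is convex.

Apply Lemma~\ref{lem:branch} to every $\mathcal C_\tau$, with $\varepsilon/(\Lambda d^2)$ in place of $\alpha$. If outcome (a) occurs for some $\tau$, return an $\omega$ that satisfies \eqref{cert} with the pair found. Otherwise, fail. The number and the size of the LMI problems are as claimed.

\emph{A returned $\omega$ satisfies $\Phi(\omega)\le\epsilon$.} The pair found has $\Psi-H^\top H=d\sum_j\Gamma_{jj}\preceq(\varepsilon/\Lambda)I$. Given $|\zeta|\le1$, choose $g\in\mathcal G$ with $|H\zeta-g|^2\le\varepsilon/\Lambda$. The second term of \eqref{cert} is then at most $2\varepsilon$. Hence $|q(\zeta,\omega)-a|_\infty\ge2\varepsilon$ for all $a\in\mathcal N$. A point of $\mathcal N_0$ within $\varepsilon$ of $q(\zeta,\omega)$ therefore lies outside $\mathcal N$, and $\phi(q(\zeta,\omega))<8\varepsilon=\epsilon$.

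\emph{The procedure does not fail if $\Phi(\omega^*)\le0$.} Write $q^*=q(\cdot,\omega^*)$. For $a\in\mathcal N$, apply Lemma~\ref{lem:branch}, with parameter $\alpha$, to the convex set $\mathcal C^a$ of moment pairs on $\real^p$ that satisfy $|\Ex q^*-a|_\infty\le5\varepsilon$. Outcome (a) and Lemma~\ref{lem:round} would give $|\zeta_0|\le1$ with $|q^*(\zeta_0)-a|_\infty\le6\varepsilon$. Then $\phi(q^*(\zeta_0))\ge\varepsilon$, which is impossible. So outcome (b) gives a subspace $\mathcal S^a$. Let $H^*\in\real^{d\times p}$ have as rows an orthonormal basis of $\sum_a\mathcal S^a$, completed by zero rows.

Fix $(a,g)$ and let $\mathcal Z=\{\zeta\colon|\zeta|\le1,\ |H^*\zeta-g|^2\le\beta\}$. A probability distribution on $\mathcal Z$ has variance at most $\beta$ along every unit vector of $\mathcal S^a$, so its moment pair is not in $\mathcal C^a$. The convex hull of $q^*(\mathcal Z)$ is therefore disjoint from the cube $\{y\colon|y-a|_\infty\le5\varepsilon\}$. By separation, there is $\tau_0$ with $|\tau_0|_1=1$ and $\tau_0^\top(q^*-a)\ge5\varepsilon$ on $\mathcal Z$. This is trivially true if $\mathcal Z$ is empty.

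Let $\tau(a,g)\in\mathcal T$ be nearest to $\tau_0$. Since $|q^*-a|_\infty\le4$ on the unit ball, $\tau(a,g)^\top(q^*-a)$ is at least $4\varepsilon$ on $\mathcal Z$. On the rest of the ball it is at least $-4$, and there $\Lambda|H^*\zeta-g|^2>5$. Thus \eqref{cert} holds with $\omega^*$, $H^*$ and $\Psi=H^{*\top}H^*$. The vector $\xi$ corresponding to $H^*$ has $|\xi|\le1$, so $(\xi,\xi\xi^\top)\in\mathcal C_\tau$. For this $\tau$, Lemma~\ref{lem:branch} has outcome (a).
\end{proof}

\subsection{Linear state feedback}

The next proposition solves Problem~\ref{prob:linear} up to $\epsilon$ and is the first main result. The set $\mathcal P$ in it expresses a size requirement, for instance $P\succeq P_0$.

\begin{proposition}
\label{prop:linear}
Let Assumption~\ref{ass:data} and \eqref{L} hold. Let $\bar\rho\ge0$ and $\epsilon>0$ satisfy $\bar\rho+\epsilon<1$, and let $\mathcal P$ be a set of matrices defined by LMIs. There is a data-based procedure that either fails or returns $(P,K)$ satisfying \eqref{class} and $P\in\mathcal P$, with the following properties.
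\begin{enumerate}[(i)]
\item A returned pair has $\rho(P,K)\le\bar\rho+\epsilon$. Hence, for every $\Theta\in\Sigma$ and $w=0$, the feedback $u=Kx$ makes the origin exponentially stable, with $\mathcal E_P$ inside its basin of attraction.
\item The procedure does not fail if some pair with \eqref{class} and $P\in\mathcal P$ has $\rho(P,K)\le\bar\rho$.
\item It solves at most $\nu$ LMI problems, of size at most $\nu n$ apart from the LMIs of $\mathcal P$, where $\nu$ depends only on $m$, $L$, $\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $Y=KP$ and $\omega=(P,Y)$. Let $\Omega$ be given by $P\in\mathcal P$, $L^{-1}I\preceq P\preceq LI$ and $\smat{LI&Y\\Y^\top&P}\succeq0$. The last two conditions are equivalent to \eqref{class} and imply $\|Y\|\le L$. For $\zeta=(\chi,y,e,v)$ and $z=z(P\chi,Y\chi)$, define
\[
\psi(\zeta)=y^\top\hat\Theta z+(y^\top Ee)(v^\top Fz),\qquad
t(\zeta)=\max\{\chi^\top P\chi,\ y^\top Py,\ |e|^2,\ |v|^2\}.
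\]
We have $\mathcal E_P=\{P\chi\colon\chi^\top P\chi\le1\}$, $V(x^+)^{1/2}=\max\{y^\top x^+\colon y^\top Py\le1\}$ and $\max_{\|\Delta\|\le1}y^\top E\Delta Fz=|E^\top y||Fz|$. Hence
\[
\rho(P,K)=\max\{\psi(\zeta)\colon t(\zeta)\le1\}.
\]

The constraint can be replaced by an exact penalty. The set $t(\zeta)\le1$ lies in the ball $|\zeta|\le2\sqrt L$. The polynomial $\psi$ has homogeneous parts of degrees $2$ to $5$, whose absolute values sum to at most $70L^7$ on that ball. If $t=t(\zeta)>1$, then $\zeta/\sqrt t$ is feasible, and $1-t^{-j/2}\le j(t-1)/2$ gives $|\psi(\zeta)-\psi(\zeta/\sqrt t)|\le175L^7(t-1)$. Therefore
\begin{equation}
\label{penalty}
\rho(P,K)-\bar\rho=\max_{|\zeta|\le2\sqrt L}\Big(\psi(\zeta)-175L^7\max\{t(\zeta)-1,0\}-\bar\rho\Big).
\end{equation}

Write $\hat\Theta=[\hat A\ \hat B\ \hat D_1\cdots\hat D_m]$, and let $\hat B_i$ be the columns of $\hat B$. Then
\[
y^\top\hat\Theta z=y^\top\hat AP\chi+\sum_{i=1}^m(Y\chi)_i\big(y^\top\hat B_i+y^\top\hat D_iP\chi\big),
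\]
and $v^\top Fz$ expands in the same way. So the expression maximized in \eqref{penalty} is a locally Lipschitz function $\phi$, independent of $n$ and of the data, of the following $k=5m+7$ quantities: the $m$ entries of $Y\chi$; the $2m+1$ terms $y^\top\hat AP\chi$, $y^\top\hat B_i$, $y^\top\hat D_iP\chi$; their $2m+1$ analogues for $v^\top F$; the term $y^\top Ee$; and the four forms in $t$. Each has degree at most two in $\zeta$, is affine in $\omega$, and has a matrix whose norm is bounded in terms of $L$.

The dimension of $\zeta$ is at most $(2m+4)n$. Lemma~\ref{lem:minmax} now gives (ii), (iii) and the bound in (i). The stability claim follows from Lemma~\ref{lem:ray}.
\end{proof}

The volume criterion of \cite[Cor.~1]{BDT20} is a special case.

\begin{corollary}
\label{cor:volume}
In the setting of Proposition~\ref{prop:linear}, suppose that some pair with \eqref{class} has $\rho(P,K)\le\bar\rho$, and let $v^*$ be the supremum of $(\det P)^{1/n}$ over all such pairs. One can find a pair with $\rho(P,K)\le\bar\rho+\epsilon$ and $(\det P)^{1/n}\ge v^*/(1+\epsilon)$ by solving at most $\nu$ LMI problems of size at most $\nu n$, where $\nu$ depends only on $m$, $L$, $\epsilon$.
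\end{corollary}
\begin{proof}
The condition $(\det P)^{1/n}\ge v$ has an LMI description of size $O(n)$ \cite[\S4.2]{BN01}. Apply Proposition~\ref{prop:linear} for each $v=L^{-1}(1+\epsilon)^j\le L$, $j=0,1,\dots$, and keep the largest $v$ that succeeds.
\end{proof}

Under Assumption~\ref{ass:data}(b) with $m=1$, the conclusion of \cite[Prop.~1]{BDT20} holds for every member of $\Sigma$. Any pair that it certifies thus has $\rho(P,K)<1$, by Lemma~\ref{lem:ray}. For $\bar\rho=\rho(P,K)$, large $L$ and small $\epsilon$, Proposition~\ref{prop:linear} certifies an ellipsoid that contains the one of \cite{BDT20}.

\subsection{Arbitrary causal controllers}

We turn to Problem~\ref{prob:causal}. Fix $\gamma\ge1$, $\eta\ge0$, $\epsilon\in(0,1]$ and a matrix $P$ with $L^{-1}I\preceq P\preceq LI$. Define
\[
\kappa=(\gamma+1)L^2,\qquad N=\Big\lceil\frac{2\gamma\kappa}{\epsilon}\Big\rceil,\qquad
\sigma=\frac{\epsilon^3}{72\gamma\kappa L^6},\qquad\theta=\frac{\sigma}{N+2},
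\]
and the finite set $\mathcal U=\{u\in\sqrt{\sigma/m}\,\mathbb Z^m\colon|u|^2\le\gamma\}$.

The controller works in episodes. In an episode that starts at a state of norm $s\in(0,\sqrt L]$, we count time from zero and write $x_t$, $u_t$ for the state and the input divided by $s$. Then $|x_0|=1$ and
\[
x_{t+1}=\Theta z_s(x_t,u_t)+w_t,\qquad z_s(x,u):=(x,u,s\,u\otimes x),
\]
where the level of the perturbation is unchanged. The episode ends at the first $t\ge1$ with
\begin{equation}
\label{stop}
J_t:=\sum_{j=0}^{t-1}|(x_j,u_j)|^2+\kappa|x_t|^2\le\gamma+\epsilon.
\end{equation}

Consider any sequence $h_N=(x_0,u_0,\dots,u_{N-1},x_N)$ and any matrix $\mathbf p=[p_0\cdots p_{N-1}]\in\real^{n\times N}$. Let $Z$ have columns $z_s(x_t,u_t)$. The \emph{margin} of $(h_N,\mathbf p)$ is the smallest of the numbers
\begin{subequations}
\label{margin}
\begin{align}
&\lambda_{\min}\big(Z^\top F^\top FZ-\mathbf p^\top\mathbf p\big),\label{m1}\\
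&\eta^2|(x_t,u_t)|^2-|x_{t+1}-\hat\Theta z_s(x_t,u_t)-Ep_t|^2,&&0\le t<N,\label{m2}\\
&J_t-\gamma-\epsilon,&&1\le t\le N.\label{m3}
\end{align}
\end{subequations}
A trajectory of $\hat\Theta+E\Delta F\in\Sigma$ with perturbation of level $\eta$ that never meets \eqref{stop} has nonnegative margin for $\mathbf p=\Delta FZ$. The term \eqref{m1} records that $\Delta$ is the same at all times, which is what allows the controller to learn.

Let $W_s(h_N)$ be the supremum of the margin over $\mathbf p$. For shorter sequences $h_t=(x_0,u_0,\dots,x_t)$, define recursively
\begin{equation}
\label{game}
W_s(h_t,u)=\sup_{x'\in\real^n}W_s(h_t,u,x'),\qquad W_s(h_t)=\min_{u\in\mathcal U}W_s(h_t,u).
\end{equation}
A \emph{tree} extending $h_t$, or $(h_t,u)$, assigns a next state to every continuation of the input sequence in $\mathcal U$, up to total length $N$. It also assigns a matrix $\mathbf p$ to every input sequence of length $N$. The margin of a tree is the least margin of its branches. A finite minimum commutes with suprema over separate variables. Hence $W_s(h_t)$ and $W_s(h_t,u)$ are the suprema of the margins of the trees that extend them.

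The next lemma compares this finite game with all causal controllers.

\begin{lemma}
\label{lem:complete}
If $x\in\mathcal X(\gamma,\eta+\epsilon)$ and $0<s=|x|\le\sqrt L$, then $W_s(x/s)\le-\sigma$.
\end{lemma}
\begin{proof}
Suppose that a tree extending $x_0=x/s$ has margin greater than $-\sigma$. Let $\pi$ be a controller that shows $x\in\mathcal X(\gamma,\eta+\epsilon)$. We use $\pi$ to select a branch. Given $x_0,\dots,x_t$, put $u_t'=\pi_t(sx_0,\dots,sx_t)/s$. If $|u_t'|^2\le\gamma$, round its entries towards zero to get $u_t\in\mathcal U$ with $|u_t|\le|u_t'|$ and $|u_t-u_t'|\le\sqrt\sigma$. Otherwise put $u_t=0$. The tree then supplies $x_{t+1}$, and finally $\mathbf p$.

By \eqref{m1}, $\mathbf p^\top\mathbf p\preceq Z^\top F^\top FZ+\sigma I$. Fact~\ref{fact:douglas}, transposed, gives $\mathbf p=\Delta FZ+\sqrt\sigma\Delta'$ with $\|[\Delta\ \Delta']\|\le1$. Put $\Theta=\hat\Theta+E\Delta F\in\Sigma$, so that $\|\Theta\|\le2L^2$. By \eqref{m2},
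\begin{equation}
\label{resid}
|x_{t+1}-\Theta z_s(x_t,u_t)|\le\eta|(x_t,u_t)|+(1+L)\sqrt\sigma.
\end{equation}

We show by induction on $t\le N$ that $sx_0,\dots,sx_t$ begins a trajectory of $\Theta$ under $\pi$ with a perturbation of level $\eta+\epsilon$. This is clear for $t=0$. Suppose that it holds for $t$. Continuing the trajectory with $w=0$ and using \eqref{cost}, we get
\begin{equation}
\label{partial}
\sum_{j=0}^t|(x_j,u_j')|^2\le\gamma.
\end{equation}
So $u_0,\dots,u_t$, as far as they are defined, were obtained by rounding, and $|x_t|\le\sqrt\gamma$. For $t\ge1$, \eqref{m3} gives $\gamma+\kappa|x_t|^2\ge J_t>\gamma+\epsilon/2$. Hence
\begin{equation}
\label{lower}
|x_t|^2>\epsilon/(2\kappa),
\end{equation}
which also holds for $t=0$.

Let $t<N$. Replacing $u_t$ by $u_t'$ changes $z_s(x_t,u_t)$ by at most $(1+s|x_t|)\sqrt\sigma\le2\sqrt{L\gamma\sigma}$. With \eqref{resid}, this gives
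\[
|x_{t+1}-\Theta z_s(x_t,u_t')|\le\eta|(x_t,u_t')|+6L^3\sqrt{\gamma\sigma}.
\]
The last term equals $\epsilon\sqrt{\epsilon/(2\kappa)}$, which is less than $\epsilon|x_t|$ by \eqref{lower}. This completes the induction. Now \eqref{partial} for $t=N$ and \eqref{lower} give $\gamma>N\epsilon/(2\kappa)\ge\gamma$, a contradiction.
\end{proof}

The values of the game can be tested by LMIs. Put
\[
W_P:=\sup\{W_{|x|}(x/|x|)\colon x\in\mathcal E_P\setminus\{0\}\}.
\]

\begin{lemma}
\label{lem:test}
Let $b\in[-1,0]$. Let $W$ be either $W_P$ or $W_s(h_t,u)$, where $s\in(0,\sqrt L]$, $t<N$, $u\in\mathcal U$, and $h_t$ begins a scaled trajectory of some $\Theta\in\Sigma$ with inputs in $\mathcal U$ and perturbation of level $\eta$. There is a \emph{test of $W$ at threshold $b$} that succeeds if $W\le b$, and whose success implies $W\le b+\theta$. It solves at most $\nu$ LMI problems of size at most $\nu n$, where $\nu$ depends only on $m$, $L$, $\gamma$, $\eta$, $\epsilon$.
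\end{lemma}
\begin{proof}
In this proof, ``bounded'' means bounded in terms of $m$, $L$, $\gamma$, $\eta$, $\epsilon$. On a branch with margin at least $-1$, writing $z_j=z_s(x_j,u_j)$, we have
\[
|z_j|\le(1+\sqrt{L\gamma})|x_j|+\sqrt\gamma,\quad
|p_j|\le L|z_j|+1,\quad
|x_{j+1}|\le L|z_j|+L|p_j|+\eta|(x_j,u_j)|+1.
\]
So all its vectors are bounded. The entries of the given $h_t$ are bounded for the same reason. A tree has a bounded number of branches. Collect its states and its matrices $\mathbf p$ in a vector $\zeta$, whose dimension is a bounded multiple of $n$. All trees with margin at least $-1$ then lie in a ball of bounded radius, and the other trees are irrelevant since $b\ge-1$.

Let $W=W_s(h_t,u)$. The inputs along each branch are fixed, so each $z_j$ is affine in $\zeta$. The entries of the matrix in \eqref{m1} and the numbers \eqref{m2}, \eqref{m3} are therefore quadratic in $\zeta$, with matrices of bounded norm. There is a bounded number of them, and the margin of the tree is a Lipschitz function of them with a bounded constant. Apply Lemma~\ref{lem:minmax} with $\Omega$ a single point, accuracy $\theta$, and $\phi$ equal to the margin minus $b$.

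For $W=W_P$, append to $\zeta$ a vector $e\in\real^n$ and a scalar $a$, and put
\[
x_0=\frac{e}{\max\{|e|^2,1/4\}^{1/2}},\qquad
s=\frac{\min\{|a|,1\}}{\max\{V(x_0),1/L\}^{1/2}}.
\]
If $|e|\ge1/2$, then $|x_0|=1$ and $sx_0\in\mathcal E_P$. Every point of $\mathcal E_P$ arises in this way with $|e|=1$ and $a\in[0,1]$, and we enlarge the ball to include these choices. Both $s$ and the factor multiplying $e$ are locally Lipschitz functions of $|e|^2$, $V(e)$ and $a$. After expanding \eqref{margin} in these two scalars, the margin is again a locally Lipschitz function, independent of $n$ and of the data, of a bounded number of quadratic functions with bounded matrices.

Apply Lemma~\ref{lem:minmax} with $\phi=\min\{\text{margin}-b,\ |e|^2-1/4\}$. If $W_P\le b$, then $\phi\le0$ for every $\zeta$; the case $s=0$ follows from continuity of the margin in $s$. Conversely, if $\phi\le\theta$ on the ball, taking $|e|=1$ gives $W_P\le b+\theta$, because $\theta<3/4$.
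\end{proof}

We can now describe the design. Put $b_t=-\sigma+(t+1)\theta$.
\begin{enumerate}
\item \emph{Offline.} Test $W_P$ at threshold $-\sigma$.
\item \emph{Online.} At time $t$ of an episode, test $W_s(h_t,u)$ at threshold $b_t$ for each $u\in\mathcal U$. Apply the input $su$ for the first $u$ that succeeds.
\item As soon as \eqref{stop} holds, start a new episode from the current state. If an episode would start at the origin, apply zero input from then on.
\end{enumerate}
Let $\mathcal B$ consist of the origin and of the states with $|x|^2\le L$ at which some $u\in\mathcal U$ succeeds at $t=0$. Membership in $\mathcal B$ is thus decided before any input is applied. The following is the second main result.

\begin{proposition}
\label{prop:causal}
Let Assumption~\ref{ass:data} and \eqref{L} hold, and let $\gamma\ge1$, $\eta\ge0$, $\epsilon\in(0,1]$ and $L^{-1}I\preceq P\preceq LI$.
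\begin{enumerate}[(i)]
\item Suppose that the offline test succeeds. For every $x(0)\in\mathcal B$, every $\Theta\in\Sigma$ and every perturbation of level $\eta$, the controller is defined at all times, and
\[
\sum_{t=0}^\infty|(x(t),u(t))|^2\le(\gamma+\epsilon)|x(0)|^2,\qquad
|x(t)|\le\sqrt{\gamma+1}\;2^{-\lfloor t/N\rfloor}|x(0)|.
\]
Moreover,
\begin{equation}
\label{sandwich}
\mathcal E_P\cup\{x\in\mathcal X(\gamma,\eta+\epsilon)\colon|x|^2\le L\}\ \subseteq\ \mathcal B\ \subseteq\ \mathcal X(\gamma+\epsilon,\eta).
\end{equation}
\item The offline test succeeds if $\mathcal E_P\subseteq\mathcal X(\gamma,\eta+\epsilon)$.
\item The offline test, the membership test for $\mathcal B$ and each control step solve at most $\nu$ LMI problems of size at most $\nu n$, where $\nu$ depends only on $m$, $L$, $\gamma$, $\eta$, $\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Items (ii) and (iii) follow from Lemmas~\ref{lem:complete} and \ref{lem:test}. For (i), let $x\ne0$ and $s=|x|$. If $x\in\mathcal E_P$, the offline test gives $W_s(x/s)\le-\sigma+\theta=b_0$. If $x\in\mathcal X(\gamma,\eta+\epsilon)$ and $|x|^2\le L$, Lemma~\ref{lem:complete} gives the same bound. By \eqref{game}, some $u$ then succeeds at $t=0$. This proves the first inclusion in \eqref{sandwich}.

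Consider an episode that starts in $\mathcal B\setminus\{0\}$. If $u_t$ succeeds at time $t$, then
\[
W_s(h_{t+1})\le W_s(h_t,u_t)\le b_t+\theta=b_{t+1}.
\]
If $t+1<N$, some input therefore succeeds at time $t+1$. If \eqref{stop} failed for all $t\le N$, the actual trajectory would have $W_s(h_N)\ge0$. This contradicts $W_s(h_N)\le b_N=-\theta$. So the episode ends at some $t\le N$.

At that time, \eqref{stop} gives $|x_t|\le1/L\le1/2$. The unscaled state satisfies $|sx_t|^2\le1/L$, so it lies in $\mathcal E_P\subseteq\mathcal B$, and the argument repeats. Since $\kappa\ge\gamma+\epsilon$, \eqref{stop} bounds the cost of the episode by $(\gamma+\epsilon)(s^2-|sx_t|^2)$. These bounds telescope, which proves the cost estimate and the second inclusion in \eqref{sandwich}. Finally, at least $\lfloor t/N\rfloor$ episodes are completed by time $t$ unless the state has stopped at the origin. Each of them at least halves the norm, and within an episode the norm is at most $\sqrt{\gamma+1}\,s$. This gives the exponential estimate.
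\end{proof}

The comparison in \eqref{sandwich} involves a cost bound and a robustness margin. Under a stabilizability condition, neither is a restriction in the limit. Let $\mathcal X_\infty$ be the set of initial states from which some causal controller achieves $x(t)\to0$ for every $\Theta\in\Sigma$, with $w=0$. It contains every basin of attraction that can be guaranteed from the data.

\begin{proposition}
\label{prop:maximal}
Let Assumption~\ref{ass:data} hold, and suppose that $(A,B)$ is stabilizable for every $[A\ B\ D]\in\Sigma$. For every compact $\mathcal K\subseteq\mathcal X_\infty$ there are $\gamma$, $\epsilon$, $L$, $P$ such that, with $\eta=0$, the offline test succeeds and $\mathcal K\subseteq\mathcal B$.
\end{proposition}
\begin{proof}
We first treat a neighbourhood of the origin, by a switching argument in the style of \cite{FB86}. Since $\Sigma$ is compact, there are finitely many gains $K_i$ and integers $t_i$ such that each member of $\Sigma$ has $\|(A+BK_i)^{t_i}\|<1/2$ for some $i$. Let $c\ge1$ bound all the norms $\|A+BK_i\|$. Apply $K_1$ for $n_1t_1$ steps, then $K_2$ for $n_2t_2$ steps, and so on, where the $n_i$ are chosen successively so that
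\[
2^{-n_i}c^{\,n_1t_1+\dots+n_{i-1}t_{i-1}}\le1/4.
\]
For each member of $\Sigma$, the linearized system reaches $|x|\le|x(0)|/4$ during this finite schedule. The bilinear term and a perturbation of level $\epsilon_0\le1$ change these states by $O((|x(0)|+\epsilon_0)|x(0)|)$, uniformly over $\Sigma$ and $|x(0)|\le1$. So for small $r$ and $\epsilon_0$, and $|x(0)|\le r$, the state reaches $|x|\le|x(0)|/2$. Restarting the schedule whenever this happens shows that $\{|x|\le r\}\subseteq\mathcal X(\gamma_0,\epsilon_0)$ for some $\gamma_0$.

We claim that there is an integer $j$ with the following property. From each point of $\mathcal K$, some causal controller with $|u|\le j$ reaches $\{|x|<r\}$ within $j$ steps, for all $\Theta\in\Sigma$ and all perturbations of level $1/j$.

Suppose not. For each $j$, backward induction in this finite-horizon game gives states $x^j_{\mathbf u}$, indexed by the input sequences $\mathbf u$ of length at most $j$ with entries of norm at most $j$, with three properties. The root $x^j_\emptyset$ is in $\mathcal K$; all states have norm at least $r$; and each branch is a trajectory of some member of $\Sigma$ with perturbation of level $1/j$. For fixed $\mathbf u$, the states $x^j_{\mathbf u}$ are defined for large $j$ and are bounded. Let $x_{\mathbf u}$ be their limit along a fixed free ultrafilter on the positive integers. Then $x_\emptyset\in\mathcal K$ and $|x_{\mathbf u}|\ge r$. By compactness of $\Sigma$, every finite branch is a trajectory of some member of $\Sigma$ with $w=0$.

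A controller that shows $x_\emptyset\in\mathcal X_\infty$ selects an infinite branch. The members of $\Sigma$ that generate its first $t$ steps form a nonempty compact set that decreases with $t$. So one $\Theta\in\Sigma$ generates the whole branch, and its trajectory does not tend to zero. This contradiction proves the claim.

Use the controller of the claim until $|x|<r$, and the switching controller afterwards. The total cost is bounded uniformly over $\mathcal K$. Hence $\mathcal K\cup\{|x|\le r\}\subseteq\mathcal X(\gamma,\epsilon)$ for $\epsilon=\min\{\epsilon_0,1/j\}$ and some $\gamma$. Apply Proposition~\ref{prop:causal} with $P=r^2I$ and $L$ large enough.
\end{proof}

Proposition~\ref{prop:maximal} is qualitative. Its parameters depend on $\Sigma$ and $\mathcal K$, and we give no bound on them.

\section{Examples}
\label{sec:examples}

Both examples are worked out analytically. We write $e_i$ for the coordinate vectors, and $x_i$, $u_i$ now denote components.

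\subsection{Linear state feedback}

Let $n=m=2$ and
\[
x^+=2x+u+(x_1u_2-x_2u_1)e_1=2x+B(x)u,\qquad B(x)=\begin{bmatrix}1-x_2&x_1\\0&1\end{bmatrix}.
\]
Take data that satisfy Assumption~\ref{ass:data}(a) with $\bar W=0$, so that $\Sigma$ is a single system. The gain $K=-2I$ gives $x^+=0$, so $\rho(P,K)=0$ for every $P$. For any $R\ge1$ and any $L\ge4R^2$ satisfying \eqref{L}, Proposition~\ref{prop:linear} with $\mathcal P=\{P\succeq R^2I\}$ certifies the ball of radius $R$.

The conditions of \cite{BDT20}, in the multi-input form of its Remark~2, and those of \cite{SBA23,XXBPA26} ask for more than the decrease of $V$. With $u=K(x)x$, they make the \emph{matrix} $A+B(x)K(x)$ a contraction at each $x$ of the certified set. On the line $x_2=1$ the matrix $B(x)$ is singular, so $2I+B(x)K(x)$ has the eigenvalue $2$ whatever $K(x)$ is. These conditions cannot certify any set that meets this line.

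\subsection{Comparison with common Lyapunov functions}

This example is in the setting of \cite{BDT20}. Let $m=1$, $A=2e_1e_1^\top$, $B=e_1$ and $\|D\|\le\delta=1$, with $n$ arbitrary. Take $n+1$ noise-free samples, at $(x,u)=(e_i,0)$ and $(0,1)$. Then $\Sigma=\{[A\ B\ D]\colon\|D\|\le1\}$, and \eqref{L} holds with $L=3$.

Suppose that a state feedback keeps a bounded set invariant for all members of $\Sigma$, as it does for a bounded sublevel set of any common Lyapunov function. Let $\bar x$ be the supremum of $|x_1|$ on this set. At each of its points,
\[
\bar x\ge\max_{\|D\|\le1}|x_1^+|=|2x_1+u|+|u||x|\ge2|x_1|\min\{1,|x_1|\}.
\]
Hence $\bar x\le1/2$, whatever the feedback and the Lyapunov function.

In contrast, fix $R\ge1$, let $0<s=|x(0)|\le R$, and let the perturbation have a small level $\epsilon$. The constants in $O(\cdot)$ below depend only on $R$. Put $d=e_1^\top De_1$ and proceed as follows.
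\begin{enumerate}
\item Apply $u=0$. The state becomes $\xi e_1+O(\epsilon s)$, where $\xi$ is its first component. If its norm is at most $s/2$, restart. Otherwise $|\xi|\ge s/4$.
\item Apply $u=\xi$. The first component becomes $\xi(3+d\xi)+O(\epsilon s)$, which reveals $d\xi$ up to $O(\epsilon)$.
\item Apply $u=0$. The state becomes $\xi'e_1+O(\epsilon s)$ with $\xi'=O(s)$, so we know a number $g=1+d\xi'+O(\epsilon)$. If $|g|<1/4$, apply $u=0$ once more and replace $(\xi',g)$ by $(2\xi',2g-1)$. Now $|g|\ge1/4$.
\item Apply $u=-2\xi'/g$ and then $u=0$. The state becomes $O(\epsilon s)$. Restart.
\end{enumerate}
Each round takes at most six steps, costs $O(s^2)$ and, for small $\epsilon$, at least halves the norm. So the ball of radius $R$ lies in $\mathcal X(\gamma,\epsilon)$ for some $\gamma$ and $\epsilon$ that depend only on $R$. Proposition~\ref{prop:causal}, with $\eta=0$, $P=R^2I$ and $L=\max\{3,R^2\}$, certifies this ball. The bound on the number of LMIs is the same for every $n$.

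\subsection{Discussion}

The examples isolate two different losses in the earlier designs. In the first, the state inside the bilinear term is treated as a parameter unrelated to the state being controlled. Proposition~\ref{prop:linear} removes this loss and still returns a static linear gain. In the second, a common Lyapunov function ignores that the unknown model is constant. Proposition~\ref{prop:causal} removes this loss too, at the price of memory and online computation.

Independence of $n$ holds for fixed $L$ and $\gamma$. If the norms in \eqref{L}, the conditioning of $P$ or the achievable cost deteriorate with $n$ in a family of systems, our count of LMIs grows with them.

\section{Conclusions}

For bilinear systems whose data satisfy Assumption~\ref{ass:data}, we gave two designs with a converse guarantee. One is near-optimal among linear gains and ellipsoids within given bounds. The other is near-optimal among all causal controllers, in the sense of \eqref{sandwich}. For a fixed number of inputs, fixed accuracy and fixed bounds, each uses a number of LMIs that does not depend on the state dimension.

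The main open question is how far this number can be reduced. The validity of a design returned by Lemma~\ref{lem:minmax} does not depend on the number $d$ of rows of $H$, so small values of $d$ can be tried without losing the stability guarantee. We do not know how much of the converse survives for such values.

\end{document}
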